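# A square-root law for adaptive interaction in sequential Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Lee and Heine stabilize a particle filter with $N=2^m$ particles by resampling within blocks, enlarged until the effective sample size reaches $\tau N$. Their Simple rule takes the lowest sufficient level of a fixed binary tree. We determine the long-run size of its blocks, assuming strong mixing and uniformly non-constant likelihoods. If $\tau\in(0,1)$ is not a power of $1/2$, the size is $N^{1/2+o(1)}$ at all but a vanishing fraction of times. If the observations are also stationary and ergodic, its logarithm, centred and scaled, has a half-normal limit law which depends on neither the model nor $\tau$. For $\tau=1/2$ the size can instead be $N/2$. In contrast, among rules which select one level of the same tree at each step and respect the same threshold, the least mean block size is of order $(\log N)^2$. We give a rule attaining this order.

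## 1. Introduction

Resampling keeps a particle filter stable, but it requires particles to communicate. The $\alpha$SMC framework of Whiteley, Lee and Heine [9] allows this communication to be rationed. They prove time-uniform convergence whenever the effective sample size (ESS) is kept above $\tau N$. They then propose three rules, Simple, Random and Greedy, which merge blocks of particles in pairs until this threshold is met. The resulting block size is the *degree of interaction*. Their evidence that the degree is small is an experiment with $N=2^{10}$.

Of the three, only the Simple rule respects a fixed hierarchy, such as one of cores, machines and racks. At every step it uses the least interaction that the hierarchy permits. This suggests the following question:

*How much does a particle filter interact in the long run, if at each step it interacts as little as it can?*

Imbalance between blocks of size $2^k$ accumulates at rate $2^{-k}$, so one might expect an answer polylogarithmic in $N$. Such a degree is achievable, but the degree of the Simple rule is about $\sqrt N$. The rule lets the upper levels of the tree use up nearly all of the permitted weight variance, and the lower levels must then be resampled almost constantly.

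Section 2 defines the algorithms and discusses earlier work.

Section 3 presents Theorem 1, the square-root law and its half-normal refinement. The proof shows that the logarithm of the unused variance, followed down the tree, behaves as a reflected random walk.

Section 4 presents Theorem 2, which identifies $(\log N)^2$ as the optimal order of the mean degree among rules selecting a level of the tree.

Section 5 treats the Random and Greedy rules and the exceptional threshold $\tau=1/2$. Technical proofs are in the Appendix.

## 2. Dyadic $\alpha$SMC

Consider a hidden Markov model with initial law $\mu_0$, transition kernel $f$ and, for a fixed observation sequence, positive likelihoods $g_n(x)=g(x,y_n)$. The prediction filters $\pi_n$ and marginal likelihoods $Z_n$ are given by $\pi_0=\mu_0$ and
$$\bar g_n:=\frac{g_n}{\pi_n(g_n)},\qquad \overline Q_{n+1}(\varphi):=\bar g_nf(\varphi),\qquad \pi_{n+1}=\pi_n\overline Q_{n+1},\qquad Z_n=\prod_{p<n}\pi_p(g_p).$$
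Write $\overline Q_{p,n}:=\overline Q_{p+1}\cdots\overline Q_n$.

**Assumption (C).** There are $\delta,\epsilon<\infty$ such that $g_n(x)\le\delta g_n(x')$ and $f(x,\cdot)\le\epsilon f(x',\cdot)$ for all $n,x,x'$.

**Assumption (D).** $\inf_n\operatorname{Var}_{\pi_n}(\bar g_n)>0$.

Assumption (C) is the mixing condition of [9]. Some condition like (D) is needed for lower bounds, since constant likelihoods call for no interaction.

### 2.1. The algorithm

Let $N=2^m$. For $x,y\in\mathbb R^N$ put $\langle x,y\rangle:=N^{-1}\sum_ix^iy^i$ and $\|x\|^2:=\langle x,x\rangle$. Products of vectors, and inequalities between them, are entrywise. The *$k$-blocks* are the $2^{m-k}$ consecutive groups of $2^k$ indices. Let $\Pi_k$ be the orthogonal projection which averages within $k$-blocks, and let $\Gamma_k:=\Pi_k-\Pi_{k+1}$.

Start with $W_0^i=1$ and independent $\zeta_0^i\sim\mu_0$. Let $\mathcal F_n$ be generated by the particles up to time $n$. A *dyadic rule* selects an $\mathcal F_n$-measurable level $K_n\in\{0,\dots,m\}$ and sets
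$$W_{n+1}=\Pi_{K_n}\big(W_ng_n(\zeta_n)\big).$$
The particles $\zeta^i_{n+1}$ are then drawn, conditionally independently, from
$$\nu^i_{n+1}:=\frac1{W^i_{n+1}}\sum_j\Pi_{K_n}^{ij}W_n^jg_n(\zeta_n^j)f(\zeta_n^j,\cdot).$$
This is $\alpha$SMC with $\alpha_n=\Pi_{K_n}$, and its degree at time $n$ is $2^{K_n}$.

Fix $\tau\in(0,1)$. A rule is *admissible* if the ESS coefficient $\langle W_n,1\rangle^2/\|W_n\|^2$ is always at least $\tau$. Equivalently, $q_{K_n}(W_ng_n(\zeta_n))\ge0$ for all $n$, where
$$q_k(x):=\tau^{-1}\langle x,1\rangle^2-\|\Pi_kx\|^2,\qquad q_{k+1}(x)-q_k(x)=\|\Gamma_kx\|^2 .$$
Under (C), every admissible rule converges time-uniformly at rate $N^{-1/2}$ [9, Theorem 2].

### 2.2. Instances

Write $x=W_ng_n(\zeta_n)$.

*The Simple rule* of [9, Section 5.3] is $K_n:=\min\{k:q_k(x)\ge0\}$.

*The Graded rule*, introduced here, gives each level an equal share of the permitted variance:
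$$K_n:=\min\Big\{k:\ \|\Gamma_jx\|^2\le\frac{\tau^{-1}-1}{m}\langle x,1\rangle^2\ \text{ for all }k\le j<m\Big\}.$$
It is admissible because $\|\Pi_kx\|^2=\langle x,1\rangle^2+\sum_{j\ge k}\|\Gamma_jx\|^2$. Both rules cost $O(N)$ operations per step.

*Comments on earlier work.* The adaptive resampling filter of Liu and Chen [5] is the dyadic rule restricted to $K_n\in\{0,m\}$. Del Moral, Doucet and Jasra [1] analyse its resampling times over a fixed horizon as $N\to\infty$, whereas we let time grow first. Lee and Whiteley [4] develop ESS control on general trees, passing the unused part of the threshold from a node to its children. Heine, Whiteley and Cemgil [3] stop a multi-stage butterfly resampler once the ESS is large enough, and assess this adaptation numerically.

For non-adaptive interaction, Heine and Whiteley [2] show that local exchange can lose the time-uniform Monte Carlo rate, and Sen [7] shows that a large spectral gap preserves it. To our knowledge, the long-run degree selected by the Simple rule has not been determined before, nor has the optimal degree on the tree.

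## 3. The degree of the Simple rule

Throughout, $c$ and $C$ denote positive constants depending only on the model and $\tau$, and $m$ is large. Under (C), by [9, Section 4, in particular Lemma 2], there is $\rho<1$ such that
$$(\delta\epsilon)^{-1}\le\overline Q_{p,n}(1)\le\delta\epsilon,\qquad \|\overline Q_{p,n}(\varphi)\|_\infty\le C\rho^{n-p}\|\varphi\|_\infty\ \text{ if }\pi_n(\varphi)=0.\tag{1}$$
Since $\overline Q_{p,n+1}(1)-\overline Q_{p,n}(1)=\overline Q_{p,n}(\bar g_n-1)$, the uniform limit $h_p:=\lim_n\overline Q_{p,n}(1)$ exists. It satisfies $h_p=\overline Q_{p+1}(h_{p+1})$ and $\pi_p(h_p)=1$. These are the twisting functions used by Whiteley and Lee [8].

Put $\sigma_n^2:=\operatorname{Var}_{\pi_n}(h_n)$. We have $|h_n-\bar g_n|=\bar g_n|f(h_{n+1}-1)|\le\delta\epsilon\sigma_{n+1}$, so (D) gives
$$\sigma_n^2+\sigma_{n+1}^2\ge c.\tag{2}$$
Let $\omega_n^L:=L^{-1}\sum_{l=0}^{L-1}\sigma^2_{n+l}$.

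**Assumption (E).** For some $\bar\sigma^2$, $\ \lim_{L\to\infty}\limsup_{t\to\infty}t^{-1}\sum_{n<t}|\omega_n^L-\bar\sigma^2|=0$.

By exponential forgetting, $\sigma_n^2$ is uniformly approximable by functions of finitely many neighbouring observations. The ergodic theorem therefore gives (E) almost surely for stationary ergodic observations.

**Theorem 1.** *Assume (C) and (D), and that $\tau\in(0,1)$ is not an integer power of $1/2$. For the Simple rule define $\Xi_n:=(m-2K_n)/\sqrt m$, so that*
$$2^{K_n}=\sqrt N\;2^{-\Xi_n\sqrt m/2}.$$
*Let $\mathcal N$ be standard normal. The following hold almost surely, with deterministic terms $o(1)$ tending to zero as $m\to\infty$.*

*(1) For any $0<y_1<y_2$,*
$$\limsup_{t\to\infty}\frac1t\sum_{n<t}\mathbb I\{\Xi_n\notin[y_1,y_2)\}\le C\,\mathbb P\big(|\mathcal N|\notin[y_1,y_2)\big)+o(1).$$

*(2) If (E) also holds, then for any $y>0$,*
$$\limsup_{t\to\infty}\Big|\frac1t\sum_{n<t}\mathbb I\{\Xi_n\ge y\}-\mathbb P(|\mathcal N|\ge y)\Big|\le o(1).$$

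**Remark 1.** By part (1), the degree is $N^{1/2+o(1)}$ at all but a vanishing fraction of times. In particular its time average is at least $N^{1/2-o(1)}$. Part (2) describes the large-$N$ limit, under our assumptions, of the histogram plotted for this rule in [9, Figure 3].

**Remark 2** (heuristic). Call $q_k$ the *slack* at level $k$. It falls at a rate proportional to $2^{-k}$, and half of the fall is due to imbalance between sibling $k$-blocks. Merging siblings therefore recovers half of the slack, then a quarter, and so on. A typical time lies in the $j$th of these stretches with probability $2^{-j}$.

Going down the tree, $\log_2$ of the slack is thus a random walk with mean step $-1$ and variance $2$. Its mean path $k-m$ meets $-k$, the logarithm of the loss in one time step, at $k=m/2$. Sampling noise has variance of order $1/N$ per step, and it keeps the slack from lingering below $2^k/N$. This barrier coincides with the mean path, so the walk is reflected and the limit is half-normal.

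### Slack decomposition

Until Proposition 1, the rule may be any admissible one. Set
$$r:=\lfloor m^{1/8}\rfloor,\qquad \ell:=r^3,\qquad T:=2^{m-r}.$$
Then $\ell=o(\sqrt m)$, and every power of $m$ is $o(2^{cr})$. Fix $t_0\ge0$, and let $t_1:=t_0+m^2$ and $I:=[t_1,t_1+T)$. We condition on $\mathcal F_{t_0}$. All estimates are uniform in $t_0$ and in the conditioning.

Let $w_n:=W_n/(Z_nc_*)$, with $c_*$ chosen so that $M_{t_0}=1$, where
$$V_n:=w_n\bar g_n(\zeta_n),\qquad H_n:=w_nh_n(\zeta_n),\qquad G_n:=\Pi_{K_n}H_n,\qquad M_n:=\langle H_n,1\rangle .$$
For bounded $\varphi$,
$$w_{n+1}\varphi(\zeta_{n+1})=\Pi_{K_n}\big(w_n\overline Q_{n+1}(\varphi)(\zeta_n)\big)+d_{n+1}(\varphi).\tag{3}$$
Here the entries $d^i_{n+1}(\varphi):=w^i_{n+1}[\varphi(\zeta^i_{n+1})-\nu^i_{n+1}(\varphi)]$ are independent and centred given $\mathcal F_n$. In particular $H_{n+1}=G_n+d_{n+1}$, where $d_{n+1}:=d_{n+1}(h_{n+1})$.

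The vectors $w_{n+1},G_n,H_{n+1},V_{n+1}$ are entrywise comparable up to constants. By admissibility their norms are at most $CM_n$. Also $\epsilon^{-1}\pi_{n+1}\le\nu^i_{n+1}\le\epsilon\pi_{n+1}$. With $a_n:=\mathbb E[\|d_{n+1}\|^2|\mathcal F_n]$, we therefore have
$$\operatorname{Var}(d^i_{n+1}|\mathcal F_n)\asymp\sigma^2_{n+1}(G_n^i)^2,\qquad a_n\asymp\sigma_{n+1}^2M_n^2,\qquad \mathbb E[\|\Pi_kd_{n+1}\|^2|\mathcal F_n]=2^{-k}a_n.\tag{4}$$

We usually suppress $n$. One prime denotes the value at time $n+1$ before interaction, and two primes the value after it. Thus $K':=K_{n+1}$ and
$$u_k:=q_k(G_n),\qquad u_k':=q_k(H_{n+1}),\qquad u_k'':=q_k(G_{n+1}),\qquad v_k:=u_{k+1}-u_k\ge0.$$
The dynamics of these slacks are
$$\mathbb E[u_k'-u_k|\mathcal F_n]=-\theta_ka,\qquad \theta_k:=2^{-k}-(\tau N)^{-1},\qquad u_k''=u'_{k\vee K'}.\tag{5}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^Ce^{-cm^2}$. By Lemma 1 in the Appendix, $M_n=1+o(1)$ w.o.p. throughout the window, and $M_n$ has bounded moments of every order. All quantities averaged below are polynomially bounded in $N$ and $\max_nM_n$. Exceptional events thus contribute $o(N^{-10})$ to their expectations, and we omit these contributions.

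Let $\mathcal R\subset I$ be a random union of at most $2^{2r}$ intervals, with $\{n\in\mathcal R\}\in\mathcal F_n$. Define $\operatorname{Av}[Y]:=T^{-1}\mathbb E\sum_{n\in\mathcal R}Y_n$ and $b:=2^{3r-m}$. Telescoping gives
$$\operatorname{Av}[Y''-Y']+\operatorname{Av}[Y'-Y]=O(b\sup|Y|).\tag{6}$$
This is a finite-horizon form of the rate conservation law of queueing theory [6]. For example,
$$\operatorname{Av}[u_k''-u_k']=\theta_k\operatorname{Av}[a]+O(b).\tag{7}$$

The next three propositions concern the Simple rule under the hypotheses of Theorem 1(1). They are proved in the Appendix.

**Proposition 1.** *One can choose $\mathcal R$ with $\mathbb E|I\setminus\mathcal R|=o(T)$ so that, w.o.p., for all $n\in\mathcal R$ and all $k$, we have $a_n=\sigma^2_{n+1}/\tau+o(1)$ and*
$$|u_k'-u_k|\le e_k,\qquad |q_k(V_{n+1})-u_k|\le e_k,\qquad u_k\wedge u_k'\ge-e_k,\qquad u_k'\le e_k\ \text{ if }K'>k,\tag{8}$$
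*where $e_k=2^{4r}(2^{-k}+N^{-1/2})$.*

Use this $\mathcal R$. Then $\operatorname{Av}[a]\ge c$ by (2). Put $x_k(s):=m-k+\log_2s^+$, and define measures on $[-\infty,\infty)$ by
$$P_k(F):=\frac{2^k}{\operatorname{Av}[a]}\operatorname{Av}\Big[\int_{u_k'}^{u_k''}F(x_k(s))\,\mathrm ds\Big].$$
By (7), $P_k(1)=1+o(1)$ uniformly in $k\le m-\ell$.

**Proposition 2.** *If $m/2+2\ell\le k<m-\ell$, then $P_k([-\infty,-\ell))\le C2^{-r}$.*

**Proposition 3.** *Let $k<m-\ell$. Let $F$ be $1$-Lipschitz, bounded by $m$ in absolute value, and constant on $[-\infty,x_*]$. With $\nabla^2F(x):=F(x)-2F(x-1)+F(x-2)$, write*
$$P_k(F)-P_{k+1}(F)=P_k(\nabla^2F)+\mathrm{err}.$$

*(a) If $x_*\ge\ell+(m-2k)^+$, then $|\mathrm{err}|\le2^{-\ell/2}$. Moreover $P_k(F)=\operatorname{Av}[aF(x_k(u_k))]/\operatorname{Av}[a]+o(1)$.*

*(b) If $F$ is non-decreasing, $x_*\ge-2\ell$ and $k\ge m/2+3\ell$, then $\mathrm{err}\ge-2^{-\ell/2}$.*

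**Proof of Theorem 1.** Let $k_-:=\lceil m/2\rceil+3\ell$ and $k_+:=m-\ell$. Sums over $k$ run over $k_-\le k<k_+$.

*Step 1: few levels are spent near the barrier.* Let $F$ vanish on $[-\infty,-2\ell]$. Let $F'$ rise linearly from $0$ at $-2\ell$ to $1$ at $2\ell$, fall linearly to $0$ at $2\ell+\sqrt m$, and vanish thereafter. Then $0\le F\le\sqrt m$. Also $\nabla^2F=1/(4\ell)$ on $[-\ell,2\ell]$, and $\nabla^2F\ge-m^{-1/2}$ everywhere. Summing Proposition 3(b) and adding Proposition 2 gives
$$\sum_kP_k([-\infty,2\ell])\le C\ell\sqrt m+Cm2^{-r}=o(m).\tag{9}$$

*Step 2: the half-normal law.* Fix $\lambda\in\mathbb R$ and take $F(x)=\cos(\lambda(x-\ell)^+/\sqrt m)$. The function $\nabla^2F+\lambda^2F/m$ is $O(m^{-3/2})$ for $x>2\ell$, and $O(m^{-1})$ everywhere. By Proposition 3(a) and (9),
$$\sum_k\big|(1+\lambda^2/m)P_k(F)-P_{k+1}(F)\big|=o(1).$$
The slacks are bounded w.o.p., so $P_{k_+}$ has negligible mass above $\ell+C$. Hence $P_{k_+}(F)\to1$. Since $k_+-k_-\sim m/2$, we obtain $P_{k_-}(F)\to e^{-\lambda^2/2}$. Lévy's continuity theorem, applied to the symmetrized laws, shows that $x^+/\sqrt m$ under $P_{k_-}$ converges in law to $|\mathcal N|$.

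*Step 3: from slack to degree.* Fix $y,\gamma>0$ and let $k:=\lfloor(m-y\sqrt m)/2\rfloor$. Let $\Phi$ be smooth and non-decreasing, equal to $0$ below $y+\gamma/8$ and to $1$ above $y+\gamma/4$. Put
$$F(x):=\Phi(x/\sqrt m),\qquad \Phi_n:=F(x_k(u_k)),\qquad \bar\Phi:=\mathbb E\,\Phi(|\mathcal N|).$$
Proposition 3(a) applies at each of the $O(\sqrt m)$ levels between $k$ and $k_-$, and $\nabla^2F=O(1/m)$. Hence $P_k(F)\to\bar\Phi$, and
$$\operatorname{Av}[a_n(\Phi_n-\bar\Phi)]=o(1).\tag{10}$$

We claim that w.o.p., for $n\in\mathcal R$,
$$\mathbb I\{\Xi_{n+1}\ge y+\gamma\}\le\Phi_n\le\mathbb I\{\Xi_{n+1}\ge y\}.\tag{11}$$
Let $s_*:=2^{k-m+(y+\gamma/8)\sqrt m}$, so that $e_k=o(s_*)$. If $\Phi_n>0$ then $u_k\ge s_*$. By (8), $q_k(V_{n+1})\ge0$, so $K'\le k$.

Conversely, suppose that $j:=K'\le(m-(y+\gamma)\sqrt m)/2$. Lemma 1(b) gives $q_k(V_{n+1})\ge\|\Gamma_jV_{n+1}\|^2\ge c2^{-j}$. Since $e_k=o(2^{-j})$,
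$$x_k(u_k)\ge m-k-j-C\ge(y+\gamma/2)\sqrt m-C,$$
so $\Phi_n=1$. This proves (11).

*Step 4: removing the weights $a_n$.* By (7) and (8),
$$\operatorname{Av}|\Phi_{n+1}-\Phi_n|\le C(e_k+2^{-k})/s_*=o(1).$$
By Proposition 1 we may therefore replace $a_n$ in (10) by $\sigma^2_{n+l}$, for any fixed $l\ge1$, and $\mathcal R$ by $I$. Average over $l\le L$, apply (11) with $y$ and with $y-\gamma$, and let $\gamma\downarrow0$. For fixed $L$ and $y$ this gives
$$T^{-1}\mathbb E\sum_{n\in I}\omega_n^L\big[\mathbb I\{\Xi_n\ge y\}-\mathbb P(|\mathcal N|\ge y)\big]=o(1).$$

This holds conditionally on $\mathcal F_{t_0}$, uniformly. Tile time with windows of length $m^2+T$ and apply the strong law for bounded martingale differences. Almost surely,
$$\limsup_{t\to\infty}\Big|\frac1t\sum_{n<t}\omega_n^L\big[\mathbb I\{\Xi_n\ge y\}-\mathbb P(|\mathcal N|\ge y)\big]\Big|\le o(1).$$
For $L=2$ the weights lie in $[c,C]$ by (2), which proves part (1). Under (E) we have $\bar\sigma^2>0$, and letting $L\to\infty$ proves part (2). $\square$

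## 4. The optimal degree

The square-root law is caused by the rule rather than by the tree.

**Theorem 2.** *Assume (C) and let $\tau\in(0,1)$.*

*(1) The Graded rule satisfies $\limsup_{t}t^{-1}\sum_{n<t}\mathbb E[2^{K_n}]\le C(\log N)^2$.*

*(2) If (D) also holds, every admissible dyadic rule satisfies $\liminf_{t}t^{-1}\sum_{n<t}\mathbb E[2^{K_n}]\ge c(\log N)^2$.*

The lower bound uses the scaled *age* of level $k$,
$$z_k:=2^{-k}\sum_{p=s}^{n-1}a_p,$$
where $s$ is the last time in $(t_1,n]$ with $K_s>k$, and $s=t_1$ if there is none. Thus $z_k'=z_k+2^{-k}a$ and $z_k''=z_k'\,\mathbb I\{K'\le k\}$. Lemma 2 in the Appendix bounds $z_k$, on average, by $v_k$.

**Proof.** (1) Let $\hat v:=v_k/M_n^2$, $\hat v':=v_k'/M^2_{n+1}$ and $\xi:=M_{n+1}/M_n-1$. Since $1+\xi\in[c,C]$, we have $(1+\xi)^{-2}=1-2\xi+O(\xi^2)$. The terms of $\hat v'-\hat v$ which are linear in $d_{n+1}$ are centred. So (4) gives
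$$\mathbb E[\hat v'-\hat v|\mathcal F_n]\le C\,\mathbb E\big[\xi^2+\|\Gamma_kd_{n+1}\|^2/M_n^2\,\big|\,\mathcal F_n\big]\le C2^{-k}.$$
Because $\hat v''=\hat v'\,\mathbb I\{K'\le k\}$, telescoping yields
$$\sum_{n<t}\mathbb E[\hat v'\,\mathbb I\{K'>k\}]\le C+Ct2^{-k}.$$
On the event $K'=k+1$, the definition of the rule gives
$$c/m\le\hat v'+\|\Pi_k(V_{n+1}-H_{n+1})\|^2/M^2_{n+1}.$$
The last term is bounded. For $n\ge m^2$ its expectation is at most $C2^{-k}$, by Lemma 1(a) with $t_0=n+1-m^2$. The long-run expected frequency of $\{K_n=k+1\}$ is thus at most $Cm2^{-k}$. Multiply by $2^{k+1}$ and sum over $k$.

(2) Take $\mathcal R=I$ and let $p_k:=\operatorname{Av}[\mathbb I\{K'>k\}]$. The times with $K'>k$ cut $I$ into stretches, whose expected number is at most $Tp_k+1$. A stretch on which $\sum a_n=A$ contributes at least $2^{-k-1}A^2$ to $\sum az_k'$. Also $\sum_Ia_n\ge cT$ w.o.p., by (2) and (4). The Cauchy–Schwarz and Jensen inequalities give
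$$\operatorname{Av}[az_k']\ge\frac c{2^kp_k+2^k/T}.$$

Sum over $m/4\le k\le m/2$. By Lemma 2(a), and since $\sum_kv_k\le C$, the sum of the left sides is at most $C$. Cauchy–Schwarz now gives $\sum_k2^kp_k\ge cm^2$. Finally, $\sum_k2^k\,\mathbb I\{K'>k\}\le2^{K'}$, and tiling time with windows completes the proof. $\square$

## 5. Discussion

### 5.1. The Random and Greedy rules

The other two rules of [9] may pair any particles, and for them an elementary argument suffices. Before interaction, the squared coefficient of variation of the weights is at most $\delta^2/\tau$. Merging stops once it is at most $\tau^{-1}-1$.

The Greedy rule pairs weights in opposite order. By Chebyshev's sum inequality each round at least halves their variance, so $2^{K_n}\le2\delta^2/(1-\tau)$. For the Random rule, $k$ rounds multiply the variance by at most $2^{-k}$ in expectation, so $\mathbb P(K_n>k)\le2^{-k}\delta^2/(1-\tau)$.

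Under the hypotheses of Theorem 1, the gap in typical degree between these rules and the Simple rule is therefore $N^{1/2+o(1)}$.

### 5.2. The threshold one half

The restriction on $\tau$ in Theorem 1 cannot simply be dropped. At the common choice $\tau=1/2$, the two halves of the population never interact under the Simple rule, and $\theta_{m-1}=0$.

**Proposition 4.** *Let $f(x,\cdot)=\mu_0$ and $g_n=g$. Suppose the law of $g$ under $\mu_0$ has a bounded density with compact support in $(0,\infty)$. For $\tau=1/2$ and any fixed $m\ge2$, the Simple rule satisfies*
$$\sum_{n<t}\mathbb P(2^{K_n}\ne N/2)=O(\sqrt t).$$

The proof is in the Appendix. Theorem 2 has no such exception.

### 5.3. Concluding remarks

- The proof of Proposition 1 also shows that the ESS coefficient of the Simple rule is $\tau+o(1)$ at most times. This behaviour was observed numerically in [9, Section 5.4].
- Theorem 1 determines the typical degree of the Simple rule, but for its mean degree it gives only a lower bound. We have not proved a matching upper bound, nor treated the thresholds $2^{-j}$ for general models.
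- The fluctuations in Theorem 1 are on the scale $\sqrt{\log N}$, so the limit law should not be read as an accurate approximation for moderate $N$.

## Appendix

### Auxiliary results

**Lemma 1.** *Assume (C) and consider an admissible rule. For $t_0\le n\le t_1+T$, we have $\mathbb E M_n^p\le C_p$ for every $p\ge1$, and $M_n=1+o(1)$ w.o.p. For $t_1\le n\le t_1+T$ the following hold.*

*(a) Let $\pi_n(\varphi)=0$, $\|\varphi\|_\infty\le C$ and $\Delta:=w_n\varphi(\zeta_n)$. Then $\mathbb E\|\Pi_k\Delta\|^2\le C2^{-k}$. With $\Lambda:=\max_{n-m^2\le p<n}\|G_p\|_\infty$, w.o.p. for all $k$,*
$$\|\Pi_k\Delta\|\le Cm2^{-k/2},\qquad|\langle\Pi_kH_n,\Delta\rangle|\le Cm^4(2^{-k}+\Lambda N^{-1/2}).$$

*(b) Under (D), w.o.p. $\|\Gamma_kV_n\|^2\ge c2^{-k}$ for all $k\le m-r$.*

*(c) Under (D), fix $k<m$ and $\beta\in[2^{-k},C]$. Then w.o.p. every interval in $I$ of length at least $m^8\beta2^k$, throughout which $v_k\le\beta$, contains a time $p$ with $K_p>k$.*

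**Proof.** Let $y$ be an $\mathcal F_n$-measurable vector. By Hoeffding's lemma, $\langle y,d_{n+1}(\varphi)\rangle$ is conditionally sub-Gaussian with variance proxy $C\|\varphi\|^2_\infty\|yG_n\|^2/N$. So w.o.p.
$$|\langle y,d_{n+1}(\varphi)\rangle|\le m\|\varphi\|_\infty\|yG_n\|N^{-1/2},\qquad\|\Pi_kd_{n+1}(\varphi)\|\le Cm\|\varphi\|_\infty2^{-k/2}M_n.\tag{12}$$
The second bound follows from the first by taking $y$ to be indicators of blocks.

The variables $M_{n+1}/M_n-1$ are bounded, centred and sub-Gaussian with proxy $C/N$. Thus $\mathbb E M^p_{n+1}\le(1+C_p/N)\mathbb EM_n^p$, which gives the moment bound. Their partial sums and sums of squares are $O(m^22^{-r/2})$ w.o.p., so $M_n=1+o(1)$.

(a) Iterate (3) $m^2$ times. With $j(p):=\max\{k,K_p,\dots,K_{n-1}\}$,
$$\Pi_k\Delta=\sum_{p=n-m^2+1}^n\Pi_{j(p)}d_p\big(\overline Q_{p,n}(\varphi)\big),$$
up to a remainder of norm $O(\rho^{m^2}M_{n-m^2})$. Since $\|\Pi_{j(p)}x\|\le\|\Pi_kx\|$, the first two bounds follow from (1), (12) and Minkowski's inequality.

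For the third, note that $\Pi_{j(p)}H_n=\Pi_{j(p)}(G_{p-1}+d_p+\dots+d_n)$. The inner product of $H_n$ with the $p$th summand is therefore bounded in absolute value by
$$\max_j\big|\big\langle\Pi_jG_{p-1},d_p(\overline Q_{p,n}(\varphi))\big\rangle\big|+Cm^42^{-k}\rho^{n-p}.$$
By (12), the maximum is at most $Cm\Lambda N^{-1/2}\rho^{n-p}$. Sum over $p$.

(b) Condition on $\mathcal F_{n-1}$. For a $(k+1)$-block $B$, let $Y_B$ be half the difference between the means of $V_n$ on its two halves. The $Y_B$ are independent, and $\|\Gamma_kV_n\|^2$ is the average of the $Y_B^2$.

Put $s_B^2:=4^{-k}\sum_{i\in B}(w_n^i)^2$. By (D), $Y_B$ has variance at least $cs_B^2$. Its fourth central moment is at most $Cs_B^4$. The Paley–Zygmund inequality gives $Y_B^2\ge cs_B^2$ with probability at least $c$.

Since $\langle w_n,1\rangle\ge c$ and $\|w_n\|\le C$, a proportion at least $c$ of the blocks have mean weight at least $c$. For these, $s_B^2\ge c2^{-k}$. There are at least $c2^r$ of them, so a Chernoff bound finishes the proof.

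(c) The increment $v_k'-v_k=2\langle\Gamma_kG_n,\Gamma_kd_{n+1}\rangle+\|\Gamma_kd_{n+1}\|^2$ has conditional mean $2^{-k-1}a$. When $v_k\le\beta$ and $M_n\le2$, it is at most $Cm^2(\beta2^{-k})^{1/2}$ in absolute value, with overwhelming conditional probability.

Truncate and apply Azuma's inequality. Over any interval of length $\lceil m^8\beta2^k\rceil$, the centred increments at such times sum to $O(m^7\beta)$ w.o.p. The conditional means sum to at least $cm^8\beta$, by (2) and (4). Unless some $K_p$ exceeds $k$, this is incompatible with $0\le v_k\le\beta$. $\square$

Apply part (a) to $\varphi=\bar g_n-h_n$, for which $\Delta=V_n-H_n$. Apply (12) to
$$u_k'-u_k=2\langle\tau^{-1}M_n-\Pi_kG_n,\,d_{n+1}\rangle+q_k(d_{n+1}).\tag{13}$$
With $\Lambda:=\max_{n-m^2\le p\le n}\|G_p\|_\infty$, we find that w.o.p., for $p\in\{n,n+1\}$,
$$|u_k'-u_k|+|q_k(V_p)-q_k(H_p)|\le C\min\big\{m2^{-k/2},\ m^4(2^{-k}+\Lambda N^{-1/2})\big\}.\tag{14}$$
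Now $u_k=q_{k\vee K_n}(H_n)$ and $q_{k\vee K_n}(V_n)\ge0$. For the Simple rule, $K'>k$ implies $q_k(V_{n+1})<0$. Hence for that rule (8) holds on all of $I$ with the cruder error
$$\bar e_k:=m^22^{-k/2}$$
in place of $e_k$. It holds with $e_k$ itself whenever $\Lambda\le2^{3r+2}$.

**Lemma 2.** *Assume (C) and (D), take $\mathcal R=I$, and let $k\le m-r$.*

*(a) For any admissible rule, $\operatorname{Av}[az_k']\le C\operatorname{Av}[av_k]+Cm^42^{-k}+C2^k/T$.*

*(b) For the Simple rule, $\operatorname{Av}[au_k]\le\operatorname{Av}[az_k']+C\bar e_k+Cm^82^k/T$.*

**Proof.** (a) Let $Y:=(v_k-z_k/4)^2$. The increment of $v_k-z_k/4$ before interaction has conditional mean $2^{-k}a/4$. By (12), its square is w.o.p. at most $8v_k\|\Gamma_kd_{n+1}\|^2+Cm^44^{-k}$. Thus
$$\operatorname{Av}[Y'-Y]\le2^{-k}\operatorname{Av}\big[\tfrac92av_k-\tfrac18az_k\big]+Cm^44^{-k}.$$
We have $0\le Y''\le Y'$, and $Y\le C$ at time $t_1$. So the left side is at least $-C/T$. Finally, $z_k'-z_k\le C2^{-k}$.

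(b) Let $Y:=u_kz_k$. Since $z_k'$ is $\mathcal F_n$-measurable,
$$\mathbb E[Y'-Y|\mathcal F_n]=2^{-k}au_k-\theta_kaz_k'.$$
Also $Y''-Y'\ge-\bar e_kz_k'\,\mathbb I\{K'>k\}$, and $\sum_Iz_k'\,\mathbb I\{K'>k\}\le C2^{-k}T$. The process $Y$ starts at zero. It ends below $Cm^8$, by Lemma 1(c) with $\beta=C$. Telescope and use $\theta_k\le2^{-k}$. $\square$

### Proofs for Section 3

Put $k_0:=m-2r$ and $k_1:=m-3r$.

**Proof of Proposition 1.** *The slack at level $k_0$ is small.* Let $\mathcal R=I$ for the moment, and put $A_k:=\operatorname{Av}[au_k]$. For $k_0\le k<m-r$, Lemma 2 gives $A_k\le C(A_{k+1}-A_k)+Cm^82^k/T$. That is,
$$A_k\le\tfrac C{1+C}A_{k+1}+Cm^82^k/T.$$
Iterate from $A_{m-r}\le C$ and use $u_{k_0}\ge-\bar e_{k_0}$. For some constant $c_0\in(0,1/4]$,
$$\operatorname{Av}[a|u_{k_0}|]\le\eta^2,\qquad\eta:=2^{-c_0r}.\tag{15}$$

*Choice of $\mathcal R$.* Cut $I$ into $2^{2r}$ segments of length $2^{k_1}$. For $n$ outside the first segment, let $I_n$ run from the start of the preceding segment to $n$. Let $\mathcal R$ consist of those $n$ for which $u_{k_0}\le\eta$ throughout $I_n$.

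By (5), the change in $u_{k_0}$ over two segments has three parts: non-negative jumps, a drift of size $O(2^{-r})$, and a martingale with second moment $O(m^42^{-r})$. By Doob's inequality, outside an event of probability $o(1)$, if $u_{k_0}>\eta$ somewhere in a given segment then $u_{k_0}\ge\eta/2$ throughout the next. By (2), (4) and (15), the expected proportion of segments of the latter kind is $O(\eta)$. Hence $\mathbb E|I\setminus\mathcal R|=o(T)$.

*The weights are flat within $k_1$-blocks.* Let $n\in\mathcal R$ and $p\in I_n$. If $K_p<k_0$, then Lemma 1(b) and (14) give
$$c2^{-K_p}\le q_{k_0}(V_p)\le2\eta.$$
So $K_p\ge k_2:=\lfloor c_0r/2\rfloor$ throughout $I_n$.

For $k_2\le k\le k_1$ we have $v_k\le u_{k_0}-u_k\le\beta$ on $I_n$, where $\beta:=\eta+\bar e_{k_2}\le2^{-cr}$. By Lemma 1(c), every subinterval of $I_n$ of length $L_k:=\lceil m^8\beta2^k\rceil$ contains a time with $K_p>k$. In particular $K_{p_0}>k_1$ for some $p_0$ in the first half of the preceding segment. We show by induction on $p\in[p_0,n]$ that
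$$\tfrac12\Pi_{k_1}G_p\le G_p\le2\Pi_{k_1}G_p.\tag{16}$$

For a $k$-block $B$, let $\xi_B(s):=\sum_Bd^i_{s+1}/\sum_BG_s^i$ if (16) holds at time $s$, and $\xi_B(s):=0$ otherwise. These variables are conditionally sub-Gaussian with proxy $C2^{-k}$. So w.o.p., for all $B$ and all intervals of length at most $L_k$, their sums and sums of squares are $O(2^{-cr})$. Consequently $\prod_s(1+\xi_B(s))=1+O(2^{-cr})$ over any such interval.

Suppose (16) holds on $[p_0,p)$, and let $k_2\le k<k_1$. At the last time $s\le p$ with $K_s>k$, sibling $k$-blocks had equal means of $G_s$. This time satisfies $s\ge p_0$ and $p-s\le L_k$. Since then each mean has been multiplied by one of the products above. Therefore
$$\Pi_kG_p=(1+O(2^{-cr}))\,\Pi_{k+1}G_p.$$
Multiplying over $k$, and using $G_p=\Pi_{k_2}G_p$, proves (16).

*Conclusion.* By (16), $\|G_p\|_\infty\le2^{3r+2}$ for $n-m^2\le p\le n$. This gives (8).

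Next, $u_0=u_{k_2}\in[-\bar e_{k_2},\eta]$, so $\|G_n\|^2=\tau^{-1}+o(1)$. For $\phi\in\{h_{n+1},h^2_{n+1}\}$, apply Lemma 1(a) to $\overline Q_{n+1}(\phi-\pi_{n+1}(\phi))$ at level $K_n\ge k_2$. This gives
$$\big\|w_{n+1}[\nu_{n+1}(\phi)-\pi_{n+1}(\phi)]\big\|=o(1).$$
Hence $\|w_{n+1}-G_n\|=o(1)$, and
$$a_n=\big\langle w^2_{n+1},\ \nu_{n+1}(h^2_{n+1})-\nu_{n+1}(h_{n+1})^2\big\rangle=\sigma^2_{n+1}/\tau+o(1).\qquad\square$$

The restriction on $\tau$ enters now. Let $m'$ be the least $k$ with $2^k>\tau N$. For non-negative $x$ we have $\|\Pi_kx\|^2\le2^{m-k}\langle x,1\rangle^2$. Since $\tau$ is not a power of $1/2$, it follows that
$$K_n\le m',\qquad u_{m'}\ge cM_n^2,\qquad\theta_k\ge c2^{-k}\ \text{ for }k<m'.\tag{17}$$
Define
$$S_k(s):=\operatorname{Av}[a\,\mathbb I\{u_k<s\}],\qquad J_k(s):=\operatorname{Av}[u_k''\wedge s-u_k'\wedge s].$$

**Lemma 3.** *Under the hypotheses of Theorem 1(1), let $k<m'$ and $s\le\lambda\le1$. Suppose either that $\mathcal R=I$ and $s\ge\bar e_k$, or that $\mathcal R$ is as in Proposition 1 and $s\ge e_k$. Then*
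$$S_k(s)\le C2^k\big(J_k(s)+bs\big),\qquad2^kJ_k(s)\le CS_{k+1}(3s/\lambda)+C\lambda(1+m2^kb).$$

**Proof.** By concavity, $\mathbb E[u_k'\wedge s-u_k\wedge s|\mathcal F_n]\le-\theta_ka\,\mathbb I\{u_k<s\}$. With (6) and (17), this gives the first bound.

For the second, note that $u_j'\ge-s$ for $j\ge k$. So
$$u_k''\wedge s-u_k'\wedge s\le\sum_{j=k}^{m'-1}\mathbb I\{K'>j\}\,(v_j'\wedge2s).$$
Fix $j$, and put $y:=v_j+\lambda u_j$ and $Y:=y\wedge3s$. Since $y\ge\lambda u_{j+1}\ge\lambda u_{k+1}$, concavity gives
$$\operatorname{Av}[Y'-Y]\le2^{-j}S_{k+1}(3s/\lambda).$$
If $K'\le j$ then $Y''=Y'$. If $K'>j$ then $v_j''=0$ and $u_j'\le s$, so $Y''\le\lambda u_j''$ and $Y'\ge\lambda u_j'+v_j'\wedge2s$. By (6) and (7),
$$\operatorname{Av}\big[\mathbb I\{K'>j\}(v_j'\wedge2s)\big]\le2^{-j}S_{k+1}(3s/\lambda)+C\lambda(2^{-j}+b).$$
Sum over $j$. $\square$

**Proof of Proposition 2.** *The slack at level $k_1$ is not too small.* Take $\mathcal R=I$ and $\lambda=2^{-Ar}$, with $A$ constant. Lemma 3 gives
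$$S_k(s)\le C_1S_{k+1}(3s/\lambda)+2^{4r}\lambda,$$
where $C_1$ does not depend on $A$. By (17), $S_{m'}(\lambda)$ is negligible. Iterate down to level $k_1$, which takes at most $3r$ steps, and choose $A$ large. For some constant $C_2$,
$$S_{k_1}(2^{-C_2r^2})\le2^{-r}.\tag{18}$$
This remains true for the smaller set $\mathcal R$ of Proposition 1, which we use from now on.

*The noise is not too small.* Let $k\le k_1$ and $\kappa:=M_n/\tau$. We claim that (16) implies
$$\|G_n(\kappa-\Pi_kG_n)\|^2\ge c\|\Pi_kG_n-\Pi_{k_1}G_n\|^2=c(u_{k_1}-u_k).$$
To see this, consider a $k_1$-block on which $G_n$ has mean $\mu$.

- If $\mu\le\kappa/4$, then on this block $\kappa-\Pi_kG_n\ge\kappa/2$ and $G_n\ge\mu/2\ge|\Pi_kG_n-\mu|/2$.
- If $\mu>\kappa/4$, then $G_n\ge\kappa/8$ on the block, and the mean square of $\kappa-\Pi_kG_n$ there is at least that of $\mu-\Pi_kG_n$.

This proves the claim. By (4), the linear term in (13) therefore has conditional variance at least $ca(u_{k_1}-u_k)/N$. By (12), the other term is $O(m^22^{-k})$.

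*The barrier.* Let $m/2+2\ell\le k\le m-\ell$ and $s:=2^{k-m-\ell/2}$. Then $e_k\le s=o(2^{-C_2r^2})$. Take $\psi$ convex, with $\psi(0)=0$, derivative in $[0,1]$, and second derivative $1/(4s)$ on $[-2s,2s]$.

Interaction can only increase $\psi(u_k)$. If $u_k<s$, then both $u_k$ and $u_k'$ lie in $[-2s,2s]$. Hence (5), (6) and Taylor's formula give
$$\operatorname{Av}\big[\mathbb I\{u_k<s\}(u_k'-u_k)^2\big]\le Cs2^{-k}.$$
Combining this with the variance bound and (18),
$$S_k(s)\le2^{-r}+CN2^{C_2r^2}\big(s2^{-k}+m^44^{-k}\big)\le2^{1-r}.$$

Finally, for $m/2+2\ell\le k<m-\ell$, use this bound at level $k+1$ and apply Lemma 3 with $\lambda=2^{1-\ell/2}$. We obtain $2^kJ_k(2^{k-m-\ell})\le C2^{-r}$. The left side equals $\operatorname{Av}[a]\,P_k([-\infty,-\ell))$. $\square$

**Proof of Proposition 3.** Let $s_*:=2^{k-m+x_*}$, $\phi(s):=F(x_k(s)-2)$ and $\psi(s):=\int_0^s\phi$. The function $\phi$ is $(C/s_*)$-Lipschitz. In both cases $e_k/s_*\le2^{4r+1-\ell}$. In case (a) we also have $2^ke_k^2/s_*\le2^{8r+2-\ell}$.

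We apply (6) to $\psi(y)$, where $y:=2u_{k+1}-u_k$. This combination is chosen so that the leading drifts in (5) cancel:
$$\mathbb E[y'-y|\mathcal F_n]=a/(\tau N).$$

If $K'\le k$ then $y''=y'$. If $K'>k$ then $y''=u_k''=u''_{k+1}$, and
$$\psi(y')-\psi(u'_{k+1})=\int_{u_k'}^{u'_{k+1}}\big[2\phi(2s-u_k')-\phi(s)\big]\,\mathrm ds.$$
On this event $|u_k'|\le e_k$, so replacing $\phi(2s-u_k')$ by $\phi(2s)$ costs $O(e_kv_k'/s_*)$. Also $v_k'\le u_k''-u_k'$. In all cases, therefore,
$$\psi(y'')-\psi(y')=\int_{u'_{k+1}}^{u''_{k+1}}2\phi(2s)\,\mathrm ds-\int_{u_k'}^{u_k''}\big[2\phi(2s)-\phi(s)\big]\,\mathrm ds+O\Big(\frac{e_k}{s_*}\Big)(u_k''-u_k').$$
Since $\phi(2s)=F(x_k(s)-1)=F(x_{k+1}(s))$, averaging gives
$$\frac{2^k}{\operatorname{Av}[a]}\operatorname{Av}[\psi(y'')-\psi(y')]=P_{k+1}(F)-P_k(F)+P_k(\nabla^2F)+O(e_k/s_*).$$

After multiplication by $2^k$, the drift of $y$ and the boundary term in (6) contribute $O(m2^{3r-\ell})$. Thus
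$$\mathrm{err}=\frac{2^k}{\operatorname{Av}[a]}\operatorname{Av}\big[\psi(y')-\psi(y)-\phi(y)(y'-y)\big]+O(2^{4r-\ell}).$$
In case (a), the first term is $O(2^ke_k^2/s_*)$ by (8). In case (b) it is non-negative, because $\psi$ is convex.

For the last assertion of (a), apply (6) to $\int_0^{u_k}F(x_k(s))\,\mathrm ds$. Use (5), the same Taylor bound, and $2^k\theta_k=1+O(2^{-\ell})$. $\square$

### Proof for Section 5

**Proof of Proposition 4.** Constants may now depend on $N$. Let $A_n$ and $B_n$ be the means of $V_n$ on the two halves, and let $R_n:=\log(A_n/B_n)$. Then $q_{m-1}(V_n)=A_nB_n>0$, so $K_n\le m-1$ always.

The increment $R_{n+1}-R_n$ is the log-ratio of two weighted averages of fresh independent copies of $g$. It is bounded by a constant $D$. Conditionally on $\mathcal F_n$, it exceeds $c$ with probability at least $c$, and likewise falls below $-c$. If $K_n=m-1$, it is conditionally symmetric.

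If $K_n<m-1$, then $\|\Gamma_{m-2}V_n\|^2\le A_nB_n$. So the two quarters of the heavier half agree to relative precision $Ce^{-|R_n|/2}$. Condition on all the new particles except the one of largest weight in that half. The bounded density then gives
$$\mathbb P(K_n<m-1|\mathcal F_{n-1})\le Ce^{-|R_{n-1}|/2}.\tag{19}$$
It follows that $\mathbb E[R^2_{n+1}-R_n^2]\le C$, and hence $\mathbb E|R_t|\le C\sqrt t$.

Let $\psi$ be even and convex, vanishing on $[-A,A]$, with second derivative $\chi(x):=(|x|-A+1)^{-2}\,\mathbb I\{|x|>A\}$. It is $1$-Lipschitz. By Taylor's formula and (19),
$$C\sqrt t\ge\mathbb E\psi(R_t)\ge c\sum_{n<t}\mathbb E\chi(R_n)-C\sum_{n<t}\mathbb E\big[e^{-|R_n|/2};\,|R_n|>A-D\big]-C.$$

From $(A-D,A]$, the process $|R_n|$ reaches $(A,A+D]$ within $C$ steps with probability at least $c$, uniformly in $A$. The second sum is therefore at most $Ce^{-A/2}\big(1+\sum_{n<t}\mathbb E\chi(R_n)\big)$. Fixing $A$ large gives $\sum_{n<t}\mathbb E\chi(R_n)=O(\sqrt t)$.

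The same reachability argument, now from $[0,A]$, gives $\sum_{n<t}\mathbb E e^{-|R_n|/2}=O(\sqrt t)$. The result follows from (19). $\square$
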